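# (Almost) Every MDP: The Dimension of the Set Where Posterior Sampling Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian regret bounds for posterior sampling for reinforcement learning (PSRL) allow the algorithm to fail on a set of environments with prior probability zero. We determine how large that set can be. Episodic Markov decision processes (MDPs) with $S$ states, $A$ actions, Bernoulli rewards and no impossible outcomes form an open set of dimension $D=S^2A$. For any prior with a Dirichlet component, the MDPs on which expected regret grows with exponent at least $\alpha$ have Hausdorff dimension at most $D-2\alpha$. If the prior has a density in $L^p$ that is bounded below, the bound improves to $D-2p\alpha$. Our main result is a matching lower bound: for $1\le p\le S^2/2$, a Baire-generic density of this kind attains dimension exactly $D-2p\alpha$ for all $\alpha\in(0,1]$ at once. We also construct a prior with full support under which PSRL has linear regret on almost every MDP.

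## 1 Introduction

We study an agent that learns to control an unknown MDP over repeated episodes. Under posterior sampling [2, 3], the agent draws one model from its posterior before each episode and acts as though that model were true. Osband, Russo and Van Roy [1] proved that this rule has Bayesian regret $\tilde O(\tau S\sqrt{AT})$ for every prior, where $\tau$ is the episode length and $T$ is time. Later work sharpened the rate [4], and Goo and Hong [5] have obtained the minimax leading term for arbitrary priors over time-inhomogeneous MDPs.

These bounds average over the prior, whereas an agent faces a single environment. Appendix A of [1] uses Markov's inequality to transfer the bound to any family of MDPs with positive prior probability. It concludes that regret is close to $\sqrt T$ when the truth is "not impossible under the prior". The formal statement is correct, but it leaves an exceptional set of which we know only that its prior probability is zero. We ask how much more can be said about that set.

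The frequentist literature treats one environment at a time. Logarithmic regret is known for bandits with independent Beta priors [6]. Gopalan and Mannor [7] allow general priors over MDPs, but assume that the posterior probability of the optimal policy stays bounded below along typical trajectories. Other guarantees require an atom at the truth [8, 9]. On the negative side, particular priors give polynomial regret in Gaussian bandits [10], and misspecified linear Thompson sampling can fail for an exponentially long time [11]. The closest example to ours is due to Fudenberg and He [12]. In it, a correlated full-support prior with an atom keeps a patient Bayesian optimizer from the full-information payoff of a fixed bandit. We know of no earlier result on the dimension of the set where posterior sampling fails.

We show that regret $T^\alpha$ is confined to a set of codimension $2\alpha$, and that this cannot be improved. The exponent has a simple source. Averaged over the prior, PSRL makes only logarithmically many mistakes of a given size, so MDPs with regret $T^\alpha$ occupy at most about a fraction $T^{-\alpha}$ of the space. Moreover, MDPs at distance $T^{-1/2}$ behave alike for $T$ steps.

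The converse uses priors that concentrate pessimistic models near a fractal set. While the agent follows one policy, its observations keep raising the weight of these models, although it learns nothing about the alternatives. A single escape can undo the trap, so the prior must supply this effect at every intermediate scale.

Several of our tools are borrowed. We use the symmetry between the true and sampled MDP from [1], a comparison of sampling probabilities from [6], Schwartz's testing argument [13], and the truncation behind Marcinkiewicz interpolation. Unlucky initial rewards also drive the heavy regret tails of Fan and Glynn [14]. The use of Baire category follows Freedman's work on Bayesian inconsistency [15] and Jaffard's on generic multifractal functions [16].

## 2 Problem formulation

We work in the model of [1], with $S,A,\tau\ge2$ and a known initial distribution. At every step of an episode, including the last, the agent observes a Bernoulli reward with mean $\overline R^M_a(s)$ and an independent next state drawn from $P^M_a(\cdot|s)$. We call each of these $2SA$ distributions a *block*.

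Listing the mean rewards and the first $S-1$ entries of each transition distribution identifies $M$ with a point of a polytope $\Theta\subset[0,1]^D$, where $D=S^2A$. We use the sup norm and write $B(M,r)$ for a closed ball. Let $\Theta_\eta$ contain the MDPs in which every outcome of every block has probability at least $\eta$. An MDP is *interior* if it lies in some $\Theta_\eta$ with $\eta>0$. We write $x_a(M)\in[0,1]^d$ for the $d=S^2$ coordinates belonging to action $a$.

A policy maps states and steps to actions, so there are $A^{S\tau}$ policies. The expected return $V^M_\mu$ of policy $\mu$ is a polynomial in $M$. We fix a measurable choice $\mu^M$ of a policy that is optimal at every state and step, and write $V^M_*$ for its return.

Throughout, $\dim$ denotes Hausdorff dimension. We use three standard facts [17]:

- The dimension of a countable union is the supremum of the dimensions.
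- Taking a product with a nonempty open subset of $\mathbb R^n$ adds $n$ to the dimension.
- (Mass distribution principle.) A set has dimension at least $s$ if it carries a probability measure giving mass $O(2^{-is})$ to every dyadic cube of side $2^{-i}$.

Positive constants $c,C$ may change from line to line. They may depend on $S,A,\tau$ and on quantities declared fixed.

## 3 Posterior sampling on a fixed MDP

Let $f$ be a prior giving positive probability to the interior, so that the posterior is defined after every history. Let $H_k$ contain the observations and samples before episode $k$, and let $f_k$ be the posterior given $H_k$. PSRL draws $M_k\sim f_k$ and follows $\mu_k=\mu^{M_k}$. In the true MDP $M^*$ it loses $\Delta_k=V^{M^*}_*-V^{M^*}_{\mu_k}$.

We write $\mathbb P_M$ for the law of this process when $M^*=M$, and put $\mathbb P=\int\mathbb P_M\,f(dM)$. Counting time in episodes, with $T=K\tau$, define
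$$
\mathrm{Reg}_K(M)=\mathbb E_M\sum_{k=1}^K\Delta_k,\qquad
\mathcal E_\alpha(f)=\Big\{M\text{ interior}:\ \limsup_{K\to\infty}\frac{\log(1+\mathrm{Reg}_K(M))}{\log K}\ge\alpha\Big\}.
$$

Let $\lambda$ be the uniform distribution on $\Theta$. Under $\lambda$ the blocks are independent and Dirichlet. For $1\le p<\infty$, let
$$\Phi_p=\{\phi\in L^p(\lambda):\phi\ge1\}.$$
We identify $\phi$ with the prior whose density is proportional to $\phi$. This describes every prior with an $L^p$ density bounded away from zero. The space $\Phi_p$ is complete in the $L^p$ metric. A property is *generic* if it holds on a countable intersection of open dense subsets.

### 3.1 Main results

We begin with the upper bound. A negative bound on a dimension means that the set is empty.

**Theorem 1.** *Let $0<\alpha\le1$.*

*(a) For any prior $f$ and any $D_0\ge0$, the set of $M\in\mathcal E_\alpha(f)$ satisfying $\inf_{0<r\le1}r^{-D_0}f(B(M,r))>0$ has dimension at most $D_0-2\alpha$.*

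*(b) For any $\phi\in\Phi_p$, we have $\dim\mathcal E_\alpha(\phi)\le D-2p\alpha$.*

Suppose $f$ mixes independent Dirichlet blocks, with positive weight, and any other prior at all. Then (a) applies with $D_0=D$ at every interior MDP, so $\dim\mathcal E_\alpha(f)\le D-2\alpha$. Our main result shows that generic priors attain these bounds.

**Theorem 2.** *Let $1\le p\le S^2/2$. For generic $\phi\in\Phi_p$,*
$$\dim\mathcal E_\alpha(\phi)=D-2p\alpha\qquad\text{for all }\alpha\in(0,1].$$

Taking the union over $\alpha>1/2$ shows how far the transfer in [1] can be extended for expected regret.

**Corollary 1.** *For any prior with a Dirichlet component, expected regret is at most $T^{1/2+o(1)}$ on all interior MDPs outside a set of dimension at most $D-1$. For generic $\phi\in\Phi_1$, the exceptional set has dimension exactly $D-1$.*

Theorem 2 allows the regret to come from rare events and from a subsequence of horizons. Failure can also be permanent. We say that PSRL is *trapped* at $M$ if, with positive probability, it follows the same suboptimal policy in every episode. Expected regret is then linear, and regret divided by $T$ does not tend to zero in probability.

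**Theorem 3.** *Let $1\le p<S^2/2$. Arbitrarily close to the uniform density there is a $\phi\in\Phi_p$ with the following property. In every nonempty open set of interior MDPs, those at which PSRL is trapped have dimension exactly $D-2p$.*

Finally, the lower bound on prior mass in Theorem 1 cannot be replaced by full support.

**Theorem 4.** *There is a prior that gives positive probability to every rational interior MDP, and under which PSRL is trapped at $\lambda$-almost every MDP.*

## 4 Exchanging the true and sampled MDP

Under $\mathbb P$, the MDPs $M^*$ and $M_k$ are independent and identically distributed given $H_k$. The analysis in [1] uses the equality of their distributions. We will also exchange them.

Fix $\delta>0$ and $p\ge1$, and consider the first $K\ge2$ episodes. Let $n_K=\lceil C_1\log K\rceil$ and $L=A^{S\tau}n_K$. Once a policy $\mu$ has been played $n_K$ times, let $\hat V_\mu$ be its average return over those first $n_K$ plays. Define
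$$\mathcal M_k=\{M:\ |V^M_\mu-\hat V_\mu|<\delta/4\text{ for every }\mu\text{ played at least }n_K\text{ times before episode }k\}.$$
Let $F_k$ be the event that $M^*\notin\mathcal M_k$ or $M_k\notin\mathcal M_k$. Hoeffding's inequality gives
$$\mathbb P_M(M\notin\mathcal M_k)\le2A^{S\tau}e^{-n_K\delta^2/(8\tau^2)}.$$
The set $\mathcal M_k$ is determined by $H_k$, so $\mathbb P(M_k\notin\mathcal M_k)=\mathbb P(M^*\notin\mathcal M_k)$. We may therefore choose $C_1$ so that
$$\sum_{k\le K}\mathbb P(F_k)\le K^{-p}.\tag{1}$$

Call episode $k$ *optimistic* if $V^{M_k}_*-V^{M^*}_{\mu_k}\ge\delta$, and *pessimistic* if $V^{M^*}_*-V^{M_k}_*\ge\delta$. The two differences sum to $\Delta_k$, so an episode with $\Delta_k\ge2\delta$ is of at least one kind.

**Lemma 1 (Exchange).** *On every path there are at most $L$ optimistic episodes in which $F_k$ does not occur. For every measurable $E\subset\Theta$,*
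$$\sum_{k\le K}\mathbb P(k\text{ is pessimistic},\ M_k\in E,\ F_k^c)\le L\,f(E).$$

*Proof.* If $k$ is optimistic and $F_k$ does not occur, then $\mu_k$ has been played fewer than $n_K$ times. This proves the first claim.

For the second, exchange $M^*$ and $M_k$ in each summand. The event $F_k$ is unchanged. The other conditions become $M^*\in E$ and $V^{M_k}_*-V^{M^*}_*\ge\delta$, and the latter makes $k$ optimistic. Now apply the first claim. ∎

Thus the pessimistic mistakes caused by a set of models are limited by the prior mass of that set.

## 5 Analysis

Let $\lambda_k$ be the posterior obtained by updating $\lambda$ on the data collected before episode $k$. For a prior $\phi\in\Phi_p$,
$$df_k=\phi\,d\lambda_k/w_k,\qquad w_k=\int\phi\,d\lambda_k\ge1.\tag{2}$$
We need two estimates for $\lambda_k$. Both hold however the actions are chosen, and both are proved in the appendix.

**Lemma 2.** *Fix $\eta,r>0$ and $\gamma\in(0,1)$. Consider any collection of blocks in which all outcomes have probability at least $\eta$ under $M$. Let $U$ be the set of MDPs whose coordinates in these blocks are within $r$ of those of $M$. Then $\mathbb E_M\sup_k\lambda_k(U)^{-\gamma}\le C$.*

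**Lemma 3.** *For every $\epsilon>0$ there is an $n_0$ such that, for every $M\in\Theta$, the following holds with $\mathbb P_M$-probability at least $1-\epsilon$. Whenever each pair $(s,1)$ has been visited at least $n\ge n_0$ times before episode $k$,*
$$\lambda_k\big\{M':\|x_1(M')-x_1(M)\|>4\sqrt{(\log n)/n}\big\}\le n^{-2}.$$

### 5.1 Bounding the mass of difficult MDPs

Let $b_K(M)=\sum_{k\le K}\mathbb P_M(\Delta_k\ge2\delta)$.

**Lemma 4.** *Fix $\delta,\eta>0$ and $\beta\in(0,1]$. Fix either an arbitrary prior $f$ with $p=1$, or a prior $f$ given by $\phi\in\Phi_p$. Then*
$$f\{M\in\Theta_\eta:b_K(M)\ge K^\beta\}\le K^{-p\beta+o(1)}.$$

*Proof.* By (1) and Lemma 1, $\int b_K\,df\le2L+1$. Markov's inequality settles the first case.

In the second case, fix $0<\epsilon<\beta/2$ and put $t=K^{\beta-2\epsilon}$. Let $u_K(M)$ be the $\mathbb P_M$-expected number of episodes $k\le K$ in which either $F_k$ occurs, or $k$ is pessimistic and $\phi(M_k)>t$. By (1) and Lemma 1,
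$$\int u_K\,df\le K^{-p}+L\,f\{\phi>t\}\le K^{-p}+L\|\phi\|_p^p\,t^{1-p}.\tag{3}$$

We bound the remaining pessimistic episodes separately at each $M\in\Theta_\eta$. Choose $r$ so that moving a distance $r$ in $\Theta$ changes every policy value by at most $\delta/4$, and let $U=B(M,r)$. The policy $\mu$ of a sample in $U$ satisfies $V^M_\mu\ge V^M_*-\delta/2$. After $L$ samples have fallen in $U$, some such policy has been played $n_K$ times. From then on, outside $F_k$,
$$V^{M_k}_*\ge V^{M_k}_\mu>V^M_\mu-\delta/2\ge V^M_*-\delta,$$
so $k$ is not pessimistic.

Let $I_k$ indicate that fewer than $L$ earlier samples lie in $U$. Put $Y_k=1/\lambda_k(U)$ and $Y=\sup_kY_k$. By (2) and $\phi\ge1$, we have $f_k\{\phi\le t\}\le tY_kf_k(U)$. Splitting according to whether $Y_k>K$ gives
$$
\begin{aligned}
\sum_{k\le K}\mathbb E_M\big[I_kf_k\{\phi\le t\}\big]
&\le K\,\mathbb P_M(Y>K)+t\,\mathbb E_M\sum_{k\le K}I_k\min(Y_k,K)\mathbf 1\{M_k\in U\}\\
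&\le(1+tL)\,\mathbb E_M\min(Y,K).
\end{aligned}
$$
By Lemma 2, $\mathbb E_M\min(Y,K)\le K^\epsilon\,\mathbb E_MY^{1-\epsilon}\le CK^\epsilon$. Adding the at most $L$ remaining optimistic episodes, we obtain for large $K$, uniformly on $\Theta_\eta$,
$$b_K\le u_K+L+C(1+tL)K^\epsilon\le u_K+K^\beta/2.$$
Markov's inequality and (3) now bound the required mass by $K^{-p\beta+2p\epsilon}$ for large $K$. ∎

### 5.2 From mass to dimension

We first show that nearby MDPs behave alike. Fix $\eta>0$ and an integer $q\ge2$, and let $M,M'\in\Theta_\eta$ be within distance $K^{-1/2}$. Over $K$ episodes, $d\mathbb P_M/d\mathbb P_{M'}$ is a product of $K\tau$ one-step ratios, since the agent's randomization cancels. Each ratio is within $CK^{-1/2}$ of one and has conditional mean one under $M'$. Its conditional $q$th moment is therefore at most $1+C/K$. By Hölder's inequality, every event $E$ determined by these episodes satisfies
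$$\mathbb P_M(E)\le C\,\mathbb P_{M'}(E)^{1-1/q}.\tag{4}$$

*Proof of Theorem 1.* Take $p=1$ in (a) and $D_0=D$ in (b). Let $X_\eta$ be the set of $M\in\Theta_{2\eta}$ such that every suboptimal policy loses at least $3\eta$, and $f(B(M,r))\ge\eta r^{D_0}$ for all $r\le1$. Countably many sets $X_\eta$ cover the MDPs in question, so we may fix $\eta$. Put $\delta=\eta$, fix $0<\beta<\beta'<\alpha$, and let
$$X_{\eta,K}=\{M\in X_\eta:\mathrm{Reg}_K(M)\ge K^{\beta'}\}.$$

Let $M\in X_{\eta,K}$ and $M'\in B(M,K^{-1/2})$, with $K$ large. Then $M'\in\Theta_\eta$, and each policy that is suboptimal in $M$ loses at least $2\eta$ in $M'$. By (4) and Jensen's inequality,
$$K^{\beta'-1}\le\frac\tau K\sum_{k\le K}\mathbb P_M(\mu_k\text{ is suboptimal in }M)\le C\big(b_K(M')/K\big)^{1-1/q}.$$
For a sufficiently large fixed $q$, this gives $b_K(M')\ge K^\beta$ once $K$ is large.

Choose a maximal subset of $X_{\eta,K}$ with pairwise distances above $2K^{-1/2}$. The balls of radius $K^{-1/2}$ around its points are disjoint. Each has mass at least $\eta K^{-D_0/2}$ and lies in the set bounded by Lemma 4. Taking $K=4^i$, we conclude that $X_{\eta,4^i}$ is covered by at most $2^{i(D_0-2p\beta+o(1))}$ balls of radius $2^{1-i}$.

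Regret is nondecreasing in $K$, so every point of $\mathcal E_\alpha\cap X_\eta$ belongs to infinitely many of the sets $X_{\eta,4^i}$. For $s>D_0-2p\beta$, the $s$th powers of the radii of all the covering balls have a finite sum. The tails of this sum show that the dimension is at most $D_0-2p\beta$. If that number is negative, the sets $X_{\eta,4^i}$ are eventually empty. Let $\beta\uparrow\alpha$. ∎

### 5.3 Building a trap across scales

We turn to the lower bound. Fix $1\le p\le d/2$ and $\eta>0$ with $\zeta:=5\tau\eta<1/2$. Define $\kappa$ by
$$\zeta^\kappa=\eta\,2^{-SA}.$$
Then $\kappa>1$, and $\kappa\to1$ as $\eta\to0$.

The true MDP will lie in the open set $Q_\eta$ on which all transition probabilities exceed $1/(2S)$ and
$$\overline R_1(s)\in(1-4\eta,1-3\eta)\ \text{ for all }s,\qquad\overline R_2(1)\in(1-2\eta,1-\eta),$$
with all other mean rewards in $(0,1/2)$. At the last step in state 1, action 2 beats every other action by at least $\eta$.

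The misleading models will lie in the set $Z$, where
$$G=\{M:\overline R^M_1(s)\ge1-5\eta\ \ \forall s\},\qquad Z=\{M\in G:\overline R^M_a(s)\le1/2\ \ \forall s,\ \forall a\ge2\}.$$
If $M\in G$ and $j$ steps remain, repeating action 1 earns at least $j(1-5\eta)$. Starting with action $a$ earns at most $\overline R^M_a(s)+j-1$. Hence
$$\text{for }M\in G,\ \mu^M\text{ uses only pairs with }\overline R^M_a(s)\ge1-\zeta.\tag{5}$$
In particular, a sample from $Z$ always plays action 1.

Let $z_i=\lfloor2pi\rfloor-\lfloor2p(i-1)\rfloor$, which is at most $d$. For $\ell\le m$, let $\Gamma_{\ell,m}$ contain the points of $[0,1)^d$ whose first $z_i$ coordinates have $i$th binary digit zero, for every $\ell<i\le m$. This set is a union of dyadic cubes of side $2^{-m}$, and its volume is at most $2\cdot4^{-p(m-\ell)}$. Define
$$\psi_\ell(M)=\mathbf 1_Z(M)\sum_{i\ge\ell}i^{-d-2}\,4^{i-\ell}\,\mathbf 1\{\operatorname{dist}(x_1(M),\Gamma_{\ell,i})\le i2^{-i}\}.$$
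Enlarging $\Gamma_{\ell,i}$ by $i2^{-i}$ multiplies its volume by at most $(2i+1)^d$. The $i$th term therefore has $L^p$ norm at most $Ci^{-2}$, and so
$$\|\psi_\ell\|_p\le C/\ell.\tag{6}$$

**Lemma 5 (Trap).** *Fix a bounded $\phi_0\in\Phi_p$. For all sufficiently large $\ell$, PSRL with prior $\phi=\phi_0+\psi_\ell$ satisfies*
$$\mathrm{Reg}_{4^m}(M)\ge2\cdot4^{m-\kappa\ell}\,m^{-\kappa(d+5)}$$
*for every $m\ge\ell$ and every $M\in Q_\eta$ with $x_1(M)\in\Gamma_{\ell,m}$.*

*Proof.* No constant below depends on $\ell$, $m$ or $M$. Put $K=4^m$. Let $M_0$ agree with $M$, except that all actions $a\ge2$ have reward zero. In the first three steps we run PSRL in $M_0$.

*Step 1: action 1 is learned.* After $n$ visits to a pair with $a\ge2$, its mean reward has law $\mathrm{Beta}(1,n+1)$ under $\lambda_k$. It is at most $1/2$ with probability at least $1/2$, and at least $1-\zeta$ with probability $\zeta^{n+1}$. Since $\phi\ge1$ everywhere and $\phi\le C$ outside $Z$,
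$$f_k(Z)\ge c\,\lambda_k(G),\qquad f_k(E)\le C\lambda_k(E)/w_k\quad\text{if }E\cap Z=\emptyset.\tag{7}$$

Apply Lemma 2 to the reward blocks of action 1 with $r=\eta$. By Markov's inequality, there is a $c_1>0$ such that, with probability at least $0.9$, we have $f_k(Z)\ge c_1$ for all $k$. Whenever $f_k(Z)\ge c_1$, episode $k$ visits any given pair $(s,1)$ at its second step with conditional probability at least $c_1/(2S)$.

Azuma's inequality and a union bound now give a constant $k_0$ with the following property. With probability at least $0.8$, every pair $(s,1)$ has at least $c_1k/(4S)$ visits before episode $k$, for all $k\ge k_0$. Apply Lemma 3 and enlarge $k_0$. With probability at least $0.7$, for all $k\ge k_0$ and with $i=\lceil\log_4k\rceil$,
$$\lambda_k\big\{M':\|x_1(M')-x_1(M)\|>\min(\eta,\,i2^{-i})\big\}\le Ck^{-2}\le\tfrac12.\tag{8}$$
Here we used $\sqrt{(\log k)/k}=o(i2^{-i})$. The constant $C$ does not depend on $k_0$.

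*Step 2: the misleading models gain weight.* If (8) holds at an episode $k_0\le k\le K$, then
$$w_k\ge c\,m^{-d-2}\,4^{-\ell}\,k.\tag{9}$$
For $k\le4^\ell$ this follows from $w_k\ge1$. Otherwise $\ell<i\le m$, so $x_1(M)\in\Gamma_{\ell,i}$. Consider the models within the radius in (8) whose mean rewards for $a\ge2$ are all at most $1/2$. They lie in $Z$. By independence of the blocks, their $\lambda_k$-mass is at least $2^{-SA-1}$. On these models $\psi_\ell\ge i^{-d-2}4^{i-\ell}$, which proves (9).

*Step 3: exploration stops.* Let $n$ be the least integer with $\zeta^n\le m^{-d-4}4^{-\ell}$. Call an episode $k\ge k_0$ an *escape* if one of the following holds:

- $M_k\notin G$;
- $M_k$ assigns mean reward at least $1-\zeta$ to a pair with $a\ge2$ that already has at least $n$ visits.

Both cases place $M_k$ outside $Z$. Condition (8) at episode $k$ is determined by $H_k$. By (7)–(9), the probability of an escape at some episode $k\le K$ satisfying (8) is at most
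$$\sum_{k=k_0}^{K}\Big(\frac C{k^2}+\frac{C\zeta^nm^{d+2}4^\ell}{k}\Big)\le\frac C{k_0}+\frac Cm.$$
This is below $0.1$ once $k_0$ and $\ell$ are large. If there is no escape, (5) shows that each pair with $a\ge2$ is visited at most $N=n+\tau k_0$ times.

*Step 4: return to $M$.* The last step of each episode takes place in state 1 with conditional probability at least $1/(2S)$. For large $\ell$, Azuma's inequality shows that this happens in at least $K/(4S)$ episodes with probability at least $0.9$.

Let $E$ be the event that this happens and that, over the $K$ episodes, each pair with $a\ge2$ is visited at most $N$ times and returns only zeros. We have shown that $\mathbb P_{M_0}(E)\ge1/2$. Under $M$, a zero has probability at least $\eta$ for action 2 in state 1, and at least $1/2$ at the other pairs with $a\ge2$. Comparing the probabilities of individual histories gives
$$\mathbb P_M(E)\ge\tfrac12(\eta2^{-SA})^N=\tfrac12\zeta^{\kappa N}\ge c\,(m^{d+4}4^\ell)^{-\kappa}.$$

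Since $N=O(m)$, on $E$ there are at least $K/(4S)-N\ge K/(8S)$ episodes whose last step takes an action other than 2 in state 1. By the dynamic programming equation, expected regret is the expected sum of the nonnegative optimal action-value gaps of the actions taken. Each of these episodes contributes at least $\eta$ to that sum. Thus $\mathrm{Reg}_K(M)\ge c\,4^{m-\kappa\ell}m^{-\kappa(d+4)}$, which proves the claim for large $\ell$. ∎

### 5.4 From traps to generic priors

*Proof of Theorem 2.* Call $\ell$ an *$\eta$-level* of $\phi$ if, under the prior $\phi$,
$$\mathrm{Reg}_{4^m}(M)\ge4^{m-\kappa\ell}m^{-\kappa(d+5)}\tag{10}$$
for all $\ell\le m\le\ell^2$ and all $M\in Q_\eta$ with $x_1(M)\in\Gamma_{\ell,m}$.

For fixed $K$, the regret is continuous in $\phi\in\Phi_p$, uniformly over $M$. Indeed, there are finitely many sequences of observations. After each, the probability of choosing a given policy is a ratio of continuous linear functionals of $\phi$ with positive denominator.

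The factor 2 in Lemma 5 therefore makes $\ell$ an $\eta$-level throughout a neighborhood of $\phi_0+\psi_\ell$. Bounded functions are dense in $\Phi_p$. So, by (6), the priors with an $\eta$-level above any given integer contain an open dense set. It follows that a generic $\phi$ has infinitely many $\eta$-levels for every admissible rational $\eta$.

Fix such a $\phi$, such an $\eta$, and any $\alpha\in(0,1]$. Choose $\eta$-levels with $\ell_{j+1}\ge\ell_j^3$, taking $\ell_1$ so large that $Q_\eta$ contains a closed dyadic cube of side $2^{-\ell_1}$. Put
$$m_j=\min\{\ell_j^2,\lceil\kappa\ell_j/(1-\alpha)\rceil\},$$
which we read as $\ell_j^2$ when $\alpha=1$. Then $\ell_j/m_j\to\sigma:=(1-\alpha)/\kappa$. Let $X$ be the set of MDPs in the cube with $x_1(M)\in\bigcap_j\Gamma_{\ell_j,m_j}$. By (10), each has regret exponent at least $1-\kappa\sigma=\alpha$. Hence $X\subset\mathcal E_\alpha(\phi)$.

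The set $X$ is defined by prescribing certain binary digits. Choosing all other digits by independent fair coins gives a probability measure on $X$. For $j\ge2$ and $\ell_j\le i<\ell_{j+1}$, the number of prescribed digits in the first $i$ places is at most
$$D\ell_1+d\,m_{j-1}+2p\big(\min(i,m_j)-\ell_j\big)+1\le2p(1-\sigma)\,i+o(i).$$
A dyadic cube of side $2^{-i}$ thus has mass at most $2^{-i(D-2p(1-\sigma)-o(1))}$. The mass distribution principle gives
$$\dim\mathcal E_\alpha(\phi)\ge D-2p\Big(1-\frac{1-\alpha}\kappa\Big).$$
As $\eta\to0$, the right side tends to $D-2p\alpha$. Theorem 1(b) gives the reverse inequality. ∎

## 6 Permanent traps

Both remaining constructions use the following observation. Generate data in $M$ by always playing action $a$. Let $q_k$ be the resulting posterior probability that the sample's policy differs from this constant policy. The probability that PSRL follows the constant policy forever is
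$$\mathbb E\prod_k(1-q_k).\tag{11}$$
This is positive if, almost surely, every $q_k<1$ and $\sum_kq_k<\infty$.

The values of the constant policies 1 and 2 differ by a nonzero polynomial in $M$. So at least one of them is suboptimal on an open dense set of full measure.

*Proof of Theorem 3.* Choose self-similar Cantor sets $E_j\subset[0,1]^d$ of dimensions $s_j<d-2p$. Arrange that every ball in $[0,1]^d$ contains such sets with $s_j$ arbitrarily close to $d-2p$. The set $E_j$ meets $O(2^{is_j})$ dyadic cubes of side $2^{-i}$. Hence
$$h_j(x)=\sum_{i\ge1}i^24^i\,\mathbf 1\{\operatorname{dist}(x,E_j)\le i2^{-i}\}$$
has $L^p$ norm at most $C_j\sum_ii^{d+2}2^{i(2-(d-s_j)/p)}<\infty$. Choose $\epsilon_j>0$ so that $h=\sum_j\epsilon_jh_j$ has norm as small as desired.

Let $Z_a$ be the open set of interior MDPs in which $a$ is the unique optimal action at every state and step. Put
$$\phi(M)=1+\sum_{a=1}^2\mathbf 1_{Z_a}(M)\,h(x_a(M)).$$

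Let $M$ be interior with $x_1(M)\in E_j$. Giving every other action the transitions of action 1 and half its mean reward produces a point of $Z_1$. So $Z_1$ contains the product of a neighborhood of $x_1(M)$ and a nonempty open set of the remaining coordinates.

When only action 1 is played, those remaining coordinates keep their prior law under $\lambda_k$. Therefore
$$\int_{Z_1^c}\phi\,d\lambda_k\le1+\int h(x_2(M'))\,\lambda(dM')<\infty.$$
Each pair $(s,1)$ is visited at a linear rate. By Lemma 3, almost surely $w_k\ge c\,i^24^i$ for all large $k$, where $i=\lceil\log_4k\rceil$ and $c$ depends on $M$ and $j$. Thus $q_k=O(1/(k\log^2k))$. Also $q_k<1$, since $f_k(Z_1)>0$. So (11) is positive. The same argument applies to action 2.

Every nonempty open set contains a box on which one of the two constant policies, say $a$, is suboptimal. PSRL is trapped at every point of that box with $x_a(M)\in\bigcup_jE_j$. These points have dimension $(d-2p)+(D-d)=D-2p$. Theorem 1(b) with $\alpha=1$ gives the upper bound. ∎

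*Proof of Theorem 4.* Enumerate the rational interior MDPs as $M^{(j)}$, and let $g_0=\sum_{j\ge1}2^{-j}\delta_{M^{(j)}}$. For $a=1,2$, let $g_a$ draw the coordinates of action $a$ uniformly, and give all other actions the same transitions and reward zero. Under $g_a$, the constant policy $a$ is almost surely the unique policy that is optimal at every state and step. Take $f=(g_0+g_1+g_2)/3$.

Since $\sum_jj^{-d}<\infty$, the Borel–Cantelli lemma shows that almost every interior $M$ satisfies
$$\|x_a(M^{(j)})-x_a(M)\|\ge c/j\qquad\text{for all }j\text{ and }a=1,2,$$
with $c$ depending on $M$. Fix such an $M$ and always play action 1. Let $W_k(g)$ be the likelihood ratio relative to $M$ before episode $k$, integrated against $g$. Then
$$q_k\le\frac{W_k(g_0)+W_k(g_2)}{W_k(g_1)}.$$

Models whose action-1 coordinates are within $c/k$ of $x_1(M)$ have likelihood ratio bounded below by a positive constant. Thus $W_k(g_1)\ge ck^{-d}$, and in particular $q_k<1$. Also $W_k(g_2)=0$ from the first reward of one onward.

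It remains to bound $W_k(g_0)$. Each coordinate of $x_1$ is a conditional probability given the state at step 2, and each such state has positive probability under $M$. The laws of one episode under $M$ and $M^{(j)}$ are therefore at total variation distance at least $c/j$. Their Hellinger affinity is at most $e^{-c/j^2}$, so
$$\mathbb E\sqrt{W_k(g_0)}\le\sum_j2^{-j/2}e^{-c(k-1)/j^2}\le Ce^{-ck^{1/3}}.$$
Hence $\sum_kk^{d/2}\sqrt{W_k(g_0)}$ is almost surely finite, and so is $\sum_kk^dW_k(g_0)$. Thus (11) is positive. The same holds for action 2, and one of the two constant policies is suboptimal almost everywhere. ∎

## 7 Conclusion

For priors with an $L^p$ density bounded below, PSRL can have regret exponent at least $\alpha$ only on a set of codimension at least $2p\alpha$. Generic priors attain this bound when $p\le S^2/2$. The null set left by the Bayesian analysis can thus have dimension $D-1$ for regret above $\sqrt T$, and $D-2$ for permanent failure. If the prior is only required to have full support, that set can contain almost every MDP.

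Our results are asymptotic in $T$, with constants that may be exponential in the size of the MDP, and they concern interior MDPs. We have not determined the sharp dimension for $p>S^2/2$. For $\alpha<1$, our lower bound uses mean rewards close to one, and the dimension inside a prescribed open set remains open.

## Appendix: Estimates for the uniform prior

We realize the observations of each block as successive entries of an i.i.d. sequence, with independent sequences for different blocks. Under $\lambda_k$ the blocks are independent, and each has been updated on an initial segment of its own sequence.

*Proof of Lemma 2.* By this independence, it suffices to treat one block $\theta$ and take the supremum over its number $n$ of observations. Let $W_n(E)$ be the likelihood ratio relative to $\theta$, integrated over $E$ against the uniform prior. The reciprocal of the posterior mass of $U$ is $1+W_n(U^c)/W_n(U)$.

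A parameter within $\min(r,\eta/S)/(n+1)$ of $\theta$ has likelihood ratio at least $(1-\frac1{n+1})^n\ge1/e$. So $W_n(U)\ge c(n+1)^{-S}$ on every path.

For $n\ge1$, let $T_n$ be the event that some coordinate of $\theta$ differs from its empirical frequency by more than $r/2$. By Hoeffding's inequality,
$$\mathbb P_\theta(T_n)\le2Se^{-nr^2/2},\qquad\mathbb E_\theta\big[W_n(U^c)\mathbf 1_{T_n^c}\big]\le\sup_{\theta'\notin U}\mathbb P_{\theta'}(T_n^c)\le2e^{-nr^2/2}.$$
Since $\mathbb E_\theta W_n(U^c)\le1$, Hölder's inequality on $T_n$ and Jensen's inequality on its complement give
$$\mathbb E_\theta W_n(U^c)^\gamma\le(2Se^{-nr^2/2})^{1-\gamma}+(2e^{-nr^2/2})^\gamma\le Ce^{-cn}.$$
The function $u\mapsto u^\gamma$ is subadditive, so the required expectation is at most $1+C\sum_{n\ge0}(n+1)^Se^{-cn}<\infty$. ∎

*Proof of Lemma 3.* By Hoeffding's inequality, outside an event of probability at most $2d\sum_{j\ge n_0}j^{-2}$, each coordinate of $x_1(M)$ is within $\sqrt{(\log j)/j}$ of its empirical frequency after $j$ observations, for all $j\ge n_0$.

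After $j$ observations, the posterior of a coordinate is $\mathrm{Beta}(u,v)$ with $u+v\ge j$. Its mean is within $S/j$ of the empirical frequency. A $\mathrm{Beta}(u,v)$ variable is sub-Gaussian with variance proxy at most $1/(4(u+v+1))$ [18]. It therefore deviates from its mean by more than $2\sqrt{(\log j)/j}$ with probability at most $2j^{-8}$.

For large $n_0$, the function $\sqrt{(\log j)/j}$ is decreasing on $j\ge n_0$ and exceeds $S/j$ there. A union bound over the $d$ coordinates bounds the posterior mass in the statement by $2d\,n^{-8}\le n^{-2}$. ∎
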